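# Optimal pseudo-priors for Bayesian variable selection in normal linear and log-concave models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Indicator model selection; Gibbs variable selection; Pseudo-prior; Peskun ordering; Spectral gap; Bayesian logistic regression model

## Abstract

The efficiency of indicator model selection depends on its pseudo-priors, which are usually fitted to the marginal posteriors of the coefficients. In this paper, we determine what they should be. For normal linear regression with known noise variance and independent spike-and-slab priors, we construct a one-parameter family of threshold pseudo-priors. With Metropolis updates of the indicators, every pseudo-prior is dominated by a member of this family in all states simultaneously. One member uses neither the responses nor the correlations of the covariates, yet always attains half of the largest possible switching rate. A constant-factor bound also holds for logistic regression with bounded covariates and Gaussian slabs, near a reference fit. For log-concave conditionals whose length scales lie within a ratio $\Lambda$, and within-model updates of fixed quality, the minimax loss of a random-scan sampler relative to exact single-site Gibbs sampling is $(1+o(1))(\log\Lambda)^2/(2\log\log\Lambda)$. An explicit pseudo-prior attains it in every dimension. Finally, for estimating bounded functions in stationarity, the marginal posterior is at most quadratically slower than any other pseudo-prior, and this exponent is sharp. Its moment-matched Gaussian approximation can be exponentially slower.

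## 1. Introduction

Bayesian variable selection requires a sampler that moves between models with different sets of covariates. Indicator model selection (IMS) does this by giving each excluded coefficient an auxiliary value drawn from a pseudo-prior (Carlin & Chib, 1995). An indicator can then be updated with one likelihood evaluation and no integration. The pseudo-priors leave the posterior unchanged, but they decide how often the sampler changes the model.

Several rules for choosing them are in use. Kuo and Mallick's (KM) method uses the priors (Kuo & Mallick, 1998). Gibbs variable selection (GVS) uses a pilot run for the full model (Dellaportas, Forster, & Ntzoufras, 2002). The adaptive IMS of Araki, Ikeda, and Akaho (2015) learns the mean and the variance of each marginal posterior given inclusion. The last two rules rest on the principle that a pseudo-prior should resemble this marginal posterior. Araki et al. proved ergodicity under compactness conditions and supported the efficiency by experiments. This leaves open which pseudo-prior is best, and how much is lost by using a pseudo-prior at all.

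The difficulty comes from correlation. The conditional posterior of a coefficient moves with the other coefficients, whereas the pseudo-prior stays fixed. Work on reversible jump proposals (Green, 1995) avoids this by adjusting the proposal to the current state or model (Brooks, Giudici, & Roberts, 2003; Gagnon, 2021). Sasli et al. (2026) discuss learned state-independent birth proposals, and call a proposal optimal when the acceptance ratio does not depend on the proposed value. Comparisons between Metropolis-within-Gibbs and exact Gibbs samplers were given by Qin, Ju, and Wang (2023) and Ascolani, Roberts, and Zanella (2024), and by Secchi and Zanella (2025) for log-concave targets without point masses. For an independent proposal, the usual sufficient condition is that it dominates a fixed multiple of every conditional density. No pseudo-prior does so when the conditional mean ranges over the whole line.

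Our starting point is that a pseudo-prior need not follow the conditional posterior. It only has to cover the values at which the inclusion of a covariate is in doubt. When the evidence is stronger, these values are accepted anyway, and the within-model update moves the coefficient to its proper place. This leads to the following results for independent spike-and-slab priors.

1. For normal linear regression with known variance and Metropolis indicator updates, the choice of a pseudo-prior reduces exactly to the choice of one number, its mass on the positive half-line. The choice $1/2$ loses at most a factor two in the switching rate against any update of that coefficient. With positive slab densities, the marginal posterior maximizes the switching frequency only if the covariate is orthogonal to all the others (Theorem 1). The construction extends, within a constant factor, to logistic regression with bounded covariates and Gaussian slabs near a reference fit (Theorem 2).
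2. For log-concave conditionals with a bounded range of scales, we find the minimax loss relative to exact single-site Gibbs sampling, with its leading constant. An explicit pseudo-prior attains it without a pilot run or adaptation (Theorem 3).
3. The marginal posterior at most squares the run length needed to estimate a bounded function in stationarity, and it can come arbitrarily close to doing so (Theorem 4). In a linear regression with two nearly collinear covariates and vague slabs, the Gaussian pseudo-priors targeted by the adaptive IMS need exponential time, while the KM method needs polynomial time (Theorem 5).

Section 2 formulates the IMS and the measures of efficiency. Section 3 constructs the pseudo-priors, and Section 4 states their optimality theorems. Section 5 analyzes the conventional choices, and Section 6 concludes. The proofs are in the appendices.

## 2. Indicator model selection

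Let $\theta\in\mathbb R^p$ be the coefficients and $\gamma_j=\mathbf 1\{\theta_j\ne0\}$ the indicators. Let $z$, which may be absent, collect the parameters common to all models. We consider the posterior

$$\pi(d\theta,dz)\propto L(\theta,z)\,\nu(dz)\prod_{j=1}^p\{\tau_jf_j(\theta_j)\,d\theta_j+(1-\tau_j)\delta_0(d\theta_j)\},\tag{1}$$

where $L$ is the likelihood, $\nu$ is the prior of $z$, $f_j$ is the slab density and $0<\tau_j<1$.

Fix $j$ and write $\xi=(\theta_{-j},z)$. Define

$$r_j(b|\xi)=\frac{\tau_j}{1-\tau_j}f_j(b)\frac{L(b,\xi)}{L(0,\xi)},\qquad Z_j(\xi)=\int r_j(b|\xi)\,db.$$

We assume that $L(0,\xi)>0$ and $0<Z_j(\xi)<\infty$ almost surely. The conditional law of $\theta_j$ is $(\delta_0+r_j\,db)/(1+Z_j)$, so $Z_j$ is the conditional odds of inclusion. We put $\pi_j^0(d\xi)=\pi(d\xi,\theta_j=0)$. The marginal posterior given inclusion is

$$q_j^*(b)=\frac1{\pi(\gamma_j=1)}\int r_j(b|\xi)\,\pi_j^0(d\xi).\tag{2}$$

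A pseudo-prior is a probability density $q_j$ that does not depend on $\xi$. If $\theta_j=0$, the switching step $F_j$ draws $b\sim q_j$ and proposes $\theta_j=b$. If $\theta_j=b\ne0$, it proposes $\theta_j=0$. There are two versions.

- The *Gibbs switch* accepts these moves with probabilities $r_j/(q_j+r_j)$ and $q_j/(q_j+r_j)$, evaluated at $b$. This is the indicator update of the GVS and the adaptive IMS.
- The *Metropolis switch* accepts them with probabilities $\min(1,r_j/q_j)$ and $\min(1,q_j/r_j)$. It has the same cost and accepts more often.

Write $a\parallel c=ac/(a+c)$, with $0\parallel0=0$. The flux $\kappa_j$ is $q_j\parallel r_j$ for the Gibbs switch and $\min(q_j,r_j)$ for the Metropolis switch. The *switching rate*

$$R_j(q_j|\xi)=\int\kappa_j(b|\xi)\,db$$

is the probability of including the covariate. The mean probability of removing it is $R_j/Z_j$. The same balance holds for every $\pi$-invariant update of $\theta_j$ alone. Hence no such update has a switching rate above $\min(1,Z_j)$, even with a state-dependent proposal.

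Let $K$ be a $\pi$-reversible within-model update, that is, one that keeps $\gamma$ fixed. The exact draw of $(\theta,z)$ given $\gamma$ is denoted by $K_0$. Let $G_j$ be the exact draw of $\theta_j$, and hence of $\gamma_j$, given $\xi$. With $F=p^{-1}\sum_jF_j$ and $G=p^{-1}\sum_jG_j$, the random-scan IMS and its ideal counterpart are

$$P_q=\tfrac12(K+F),\qquad P_G=\tfrac12(K+G).$$

For a reversible kernel $P$, let $\mathcal E_P(h)=\langle h,(I-P)h\rangle_\pi$ and $\mathrm{Gap}(P)=\inf_h\mathcal E_P(h)/\mathrm{Var}_\pi(h)$. The inefficiency factor $\mathrm{IF}_P(h)$ is the asymptotic variance of the sample mean divided by $\mathrm{Var}_\pi(h)$. For centered $h$, the spectral theorem gives

$$\tfrac12(1+\mathrm{IF}_P(h))\mathrm{Var}_\pi(h)=\sup_g\{2\langle h,g\rangle_\pi-\mathcal E_P(g)\}.$$

Thus $\mathcal E_P\ge\rho\,\mathcal E_{P'}$ implies

$$\mathrm{Gap}(P)\ge\rho\,\mathrm{Gap}(P'),\qquad 1+\mathrm{IF}_P(h)\le\rho^{-1}(1+\mathrm{IF}_{P'}(h)).\tag{3}$$

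The case $\rho=1$ underlies the ordering of Peskun (1973) and Tierney (1998). For finite runs, $\mathrm{MSE}_P(h,T)$ denotes the variance of the mean of $h$ over $T$ steps of the stationary lazy chain $(I+P)/2$.

Put $h_0(\xi)=h(0,\xi)$ and $\bar h(\xi)=Z_j^{-1}\int h\,r_j\,db$. Then

$$\begin{aligned}
\mathcal E_{F_j}(h)&=\iint\kappa_j\,(h-h_0)^2\,db\,d\pi_j^0,\\
\mathcal E_{G_j}(h)&=W_j(h)+\int\frac{Z_j}{1+Z_j}(\bar h-h_0)^2\,d\pi_j^0,
\end{aligned}\tag{4}$$

where $W_j(h)=\iint r_j(h-\bar h)^2\,db\,d\pi_j^0$. The Dirichlet form of a reversible kernel is at most twice the variance. Applying this given $\xi$ shows that

$$\mathcal E_{P_q}\le2\,\mathcal E_{P_G}\quad\text{for all pseudo-priors}.\tag{5}$$

A lower bound in terms of $P_G$ is therefore also a comparison with the best possible pseudo-priors.

We measure the quality of the within-model update by the following condition.

**(c1)** For some $\lambda\in(0,1]$, $\ \mathcal E_K\ge(\lambda/p)\sum_jW_j$.

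Since $W_j(h)\le E\,\mathrm{Var}(h|\gamma)$, this holds if $K$ has a spectral gap of at least $\lambda$ in every model. In particular, $K_0$ has $\lambda=1$. It also holds for a random scan of one-dimensional updates whose spectral gaps are at least $\lambda$.

## 3. Threshold and multiscale pseudo-priors

### 3.1. Threshold pseudo-priors

Suppose that the other parameters act on a coefficient only through an exponential tilt.

**(c2)** For every $j$, $\ r_j(b|\xi)=\varphi_j(b)e^{t_j(\xi)b}$. The function $\varphi_j\ge0$ has positive integral on each half-line, and $\int\varphi_je^{tb}\,db<\infty$ for all real $t$.

Consider the model $y\sim N(X\theta,\sigma^2I)$ with known $\sigma^2$ and nonzero columns $x_j$. It satisfies (c2) for all slabs that charge both half-lines, including heavy-tailed and nonlocal slabs, with

$$\varphi_j(b)=\frac{\tau_j}{1-\tau_j}f_j(b)e^{-\|x_j\|^2b^2/(2\sigma^2)},\qquad t_j(\xi)=\frac{x_j^\top(y-X_{-j}\theta_{-j})}{\sigma^2}.\tag{6}$$

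Probit regression also satisfies (c2) when $z$ is the vector of latent responses of Albert and Chib (1993).

For $\alpha\in(0,1)$, the *threshold pseudo-prior* is

$$q_j^\alpha(b)=\begin{cases}\varphi_j(b)e^{t_+b},&b>0,\\ \varphi_j(b)e^{t_-b},&b<0,\end{cases}\tag{7}$$

where $t_+$ and $t_-$ give the two half-lines the masses $\alpha$ and $1-\alpha$. They exist and are unique, because each mass is a continuous, strictly monotone function of the tilt with range $(0,\infty)$. For $\alpha\in\{0,1\}$, we set $q_j^\alpha=0$ on the half-line of mass zero.

For the slab $N(0,s_j^2)$, put $v_j=(s_j^{-2}+\|x_j\|^2/\sigma^2)^{-1}$. Then

$$q_j^{1/2}(b)\propto\exp\left\{-\frac{(|b|-\zeta_j\sqrt{v_j})^2}{2v_j}\right\},\qquad 2\Phi(\zeta_j)e^{\zeta_j^2/2}=\omega_j:=\frac{(1-\tau_j)s_j}{\tau_j\sqrt{v_j}},\tag{8}$$

where $\Phi$ is the standard normal distribution function. If $\omega_j\ge1$, then $\zeta_j\ge0$ and $2\log(\omega_j/2)\le\zeta_j^2\le2\log\omega_j$.

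The odds $Z_j$ equal one when the conditional slab mean is $\pm\sqrt{2v_j\log\omega_j}$. The two modes of (8) thus lie near the selection threshold, whatever the estimate of the coefficient is. For example, $\|x_j\|^2=300$, $\sigma=1$, $s_j=10$ and $\tau_j=1/2$ give $\zeta_j\approx3.0$.

### 3.2. Multiscale pseudo-prior

In other models the width of the conditional posterior also varies, and the threshold varies with it. We use the following condition.

**(c3)** There are $\Lambda\ge2$ and lengths $d_j>0$ such that, for every $j$ and almost every $\xi$, the function $r_j(\cdot|\xi)$ is log-concave and

$$r_j(0|\xi)\ge\frac1{d_j},\qquad \frac{2d_j}\Lambda\le\frac{Z_j(\xi)}{\sup_br_j(b|\xi)}\le d_j.$$

The first inequality involves only the prior. Neither smoothness nor joint log-concavity is required.

For logistic regression with slabs $N(0,s_j^2)$, the second derivative of $-\log r_j$ lies between $s_j^{-2}$ and $c_j=s_j^{-2}+\|x_j\|^2/4$. Hence $Z_j/\sup r_j$ lies between $\sqrt{2\pi/c_j}$ and $\sqrt{2\pi}s_j$. Condition (c3) then holds for all designs and responses, with

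$$d_j=\sqrt{2\pi}\,s_j\max\{1,(1-\tau_j)/\tau_j\},\qquad\Lambda=\max_j2d_j\sqrt{c_j/(2\pi)}.$$

Put $\ell=\log\Lambda$, $k=2\log(2\ell+4)$ and $N=\ell^2+2(k+1)\ell+2k$. The *multiscale pseudo-prior* is the probability density

$$q_j^\circ(b)=\frac{k+\log(d_j/\tilde b)}{N\tilde b}\,\mathbf 1\{|b|\le d_j\},\qquad\tilde b=\max(|b|,d_j/\Lambda).\tag{9}$$

It can be sampled by inversion in closed form. Algorithm 1 summarizes the sampler.

> **Algorithm 1** IMS with threshold or multiscale pseudo-priors
>
> Compute $q_1,\dots,q_p$ by Eq. (7) with $\alpha=1/2$, or by Eq. (9). Initialize $(\theta,z)$.
>
> At each iteration, perform one of the following steps, each with probability $1/2$.
>
> (*Within-model step*) Apply $K$.
>
> (*Switching step*) Choose $j$ uniformly. If $\theta_j=0$, draw $b\sim q_j$ and set $\theta_j=b$ with probability $\min\{1,r_j(b|\xi)/q_j(b)\}$. Otherwise set $\theta_j=0$ with probability $\min\{1,q_j(\theta_j)/r_j(\theta_j|\xi)\}$.

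## 4. Optimality theorems

The first theorem says that the threshold pseudo-priors form an essentially complete class. It is analogous to the optimality of threshold tests under a monotone likelihood ratio (Karlin & Rubin, 1956). Let $Z_j^+$ and $Z_j^-$ be the integrals of $r_j$ over the two half-lines.

**Theorem 1.** *Assume (c2) and use the Metropolis switch.*

*(a) Let $q_j$ be any pseudo-prior and $\alpha_j=\int_0^\infty q_j$. For every $\xi$,*

$$R_j(q_j|\xi)\le R_j(q_j^{\alpha_j}|\xi)=\min(\alpha_j,Z_j^+)+\min(1-\alpha_j,Z_j^-).$$

*(b) In the sampler $K_0FK_0$, which alternates switches with exact within-model draws, replacing each $q_j$ by $q_j^{\alpha_j}$ does not decrease the spectral gap and does not increase the inefficiency factor of any function.*

*(c) For every $\xi$, $\ R_j(q_j^{1/2}|\xi)\ge\frac12\min(1,Z_j)$. Under (c1), and for either switch,*

$$\mathcal E_{P_{q^{1/2}}}\ge\frac\lambda{10}\,\mathcal E_{P_G}.$$

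*(d) In the linear model (6) with everywhere positive slabs, the marginal posterior $q_j^*$ maximizes the stationary switching frequency $\int R_j(q_j|\xi)\,\pi_j^0(d\xi)$ if and only if $x_j$ is orthogonal to all the other columns.*

**Proof.** See Appendix B. □

The constants do not depend on the sample size, the dimension, the responses or the correlations. If $\sigma^2$ is unknown and the pseudo-priors are allowed to depend on its current value, parts (a)–(c) hold with the same proofs.

The same pseudo-prior works in logistic regression as long as the curvature is stable. Let $\varsigma$ be the logistic function, let $n$ be the sample size, and fix any reference estimate $\hat\theta$. Put

$$v_j^{-1}=s_j^{-2}+\sum_{i=1}^nx_{ij}^2\,\varsigma'((X\hat\theta)_i),\qquad\Delta(\theta)=\frac1n\|X(\theta-\hat\theta)\|_1.$$

**Theorem 2.** *Consider logistic regression with $|x_{ij}|\le1$ and slabs $N(0,s_j^2)$. Define $q_j$ by Eq. (8) with these $v_j$, and assume $\omega_j\ge1$ for all $j$. Let $\Omega$ be the set of $\theta$ such that*

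$$\Delta(\theta)+(\zeta_j+4)\sqrt{v_j}\le\frac{20}{nv_j(\zeta_j+4)^2}\quad\text{for all }j.$$

*Then the Metropolis switch satisfies $R_j(q_j|\xi)\ge\frac16\min(1,Z_j)$ whenever $(0,\xi)\in\Omega$. Under (c1), for either switch, every $h$ with values in $[0,1]$ and all $T'\ge30T/\lambda$,*

$$\mathrm{MSE}_{P_q}(h,T')\le3\,\mathrm{MSE}_{P_G}(h,T)+T\,\pi(\Omega^c).$$

**Proof.** See Appendix C. □

Suppose that, uniformly in $j$, $v_j=O(1/n)$ and $\omega_j$ is at most polynomial in $n$. Then for large $n$, the set $\Omega$ contains every $\theta$ with $\Delta(\theta)\le c/\log n$, for some $c>0$. Thus only the linear predictor has to be roughly determined. The coefficients and the model may remain uncertain.

The next theorem needs no reference fit and holds on the whole state space.

**Theorem 3.** *The following statements hold for either switch.*

*(a) Assume (c1) and (c3), and suppose that $\chi=\lambda N/(4e)>e$. Then*

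$$\mathcal E_{P_{q^\circ}}\ge\rho\,\mathcal E_{P_G},\qquad\rho=\frac{\log\chi-\log\log\chi-1}N.$$

*For fixed $\lambda$ and $\Lambda\to\infty$,*

$$\rho=(2+o(1))\frac{\log\log\Lambda}{(\log\Lambda)^2}.$$

*(b) For every large $\Lambda$, there is a posterior satisfying (c3), with $p=1$ and a discrete $z$, such that with $K=K_0$,*

$$\sup_q\mathrm{Gap}(P_q)\le(2+o(1))\frac{\log\log\Lambda}{(\log\Lambda)^2}\,\mathrm{Gap}(P_G),\qquad\mathrm{Gap}(P_G)=\tfrac12.$$

*(c) Assume (c3), with each $-\log r_j$ continuously differentiable and strictly convex. Let $M_j$ update an included $\theta_j$ by a Metropolis step with increment $N(0,d_j^2e^{-2i})$, where $i$ is uniform on $\{0,\dots,\lceil\ell\rceil\}$. Let $K=\frac12K'+\frac1{2p}\sum_jM_j$, where $K'$ is any reversible within-model update. Then (c1) holds with $\lambda=c/(\ell+2)$ for a universal $c>0$. Hence, as $\Lambda\to\infty$, part (a) holds with $\rho=(1+o(1))\log\log\Lambda/(\log\Lambda)^2$.*

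**Proof.** See Appendix D. □

The supremum in (b) includes pseudo-priors chosen with full knowledge of the posterior. Hence no tuning of the pseudo-prior improves the worst case of Eq. (9) to leading order. Part (c) gives a sampler whose coefficient updates need no tuning, derivatives or integration.

The two constructions can be combined. An equal mixture of two pseudo-priors has at least half the flux of each, so it keeps both guarantees up to a factor two.

## 5. Comparison with the conventional pseudo-priors

In this section, $c$ and $C$ are positive constants that do not depend on $n$. Either switch may be used, provided that the compared samplers use the same one.

### 5.1. Marginal posteriors

Although the marginal posterior is not optimal in general, it has a guarantee that requires none of (c1)–(c3).

**Theorem 4.** *(a) Let $\bar p=\sum_j\pi(\gamma_j=1)$. For every $K$, all pseudo-priors $q$, every $h$ with values in $[0,1]$ and all $T'\ge T$,*

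$$\mathrm{MSE}_{P_{q^*}}(h,T')\le3\,\mathrm{MSE}_{P_q}(h,T)+\frac{\bar p}p\,\frac{T^2}{T'}.$$

*(b) For every $n\ge2$, there is a posterior with $p=1$, a scalar $z$ and a jointly log-concave likelihood, such that with $K=K_0$,*

$$\sup_q\mathrm{Gap}(P_q)\ge ce^{-n/2},\qquad\mathrm{Gap}(P_{q^*})\le Cne^{-n},$$

*and $\mathrm{MSE}_{P_{q^*}}(\gamma_1,T')\ge\frac14-CT'ne^{-n}$.*

**Proof.** See Appendix E. □

If some pseudo-priors reach the error $\epsilon\le1$ in $T$ steps, the marginal posteriors therefore reach $4\epsilon$ in $\lceil T^2/\epsilon\rceil$ steps. By (b), the exponent two cannot be lowered.

### 5.2. Moment-matched Gaussian distributions

Let $q_j^{\mathrm m}$ be the Gaussian density with the mean and the variance of $q_j^*$. This is the pseudo-prior that the learning rule of Araki et al. (2015) aims at. It does not inherit the guarantee of Theorem 4.

**Theorem 5.** *Consider normal linear regression with $p=2$ and $\sigma=1$. There are $n$ observations with covariates $(1,1)$ and response $1$, and two with covariates $(1,0)$ and $(0,1)$ and response $0$. Let $\tau_j=1/2$, and let the slabs be $N(0,n^2)$. For every within-model update $K$,*

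$$\mathrm{Gap}(P_{q^{\mathrm m}})\le Ce^{-cn}.$$

*With $K=K_0$, both the KM pseudo-priors $q_j=f_j$ and the threshold pseudo-priors $q_j^{1/2}$ have spectral gaps of at least $cn^{-3/2}$.*

**Proof.** See Appendix F. □

In this example each covariate usually has a coefficient near one when it is included. While the other covariate is present, however, it can enter only with a coefficient near zero. Matching the moments removes these values from the pseudo-prior.

## 6. Conclusions

This paper showed that pseudo-priors should be placed where the inclusion of a covariate is undecided. For normal linear regression with known variance and the Metropolis switch, this principle gives an exact complete class. For log-concave conditionals with a bounded range of scales, it gives the minimax loss with its leading constant. The marginal posterior can lose a square in the run length, and its Gaussian approximation can lose an exponential factor.

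The scope of these results is limited in three ways. First, the bounds on switching rates apply to any scan order, but the efficiency guarantees are for random scans. Second, the benchmark is exact single-site Gibbs sampling, which can itself be slow under strong collinearity. By Eq. (5), no pseudo-prior removes that difficulty. Third, the leading constant in Theorem 3 is asymptotic, and we have not evaluated the algorithms numerically.

## Appendix A. Comparison lemmas

The first lemma follows the coordinatewise comparison of Dirichlet forms in Qin et al. (2023). The additional step is to combine a switch with a within-model move.

**Lemma A.1.** *Assume (c1) and let $0<\rho\le\lambda/3$. Suppose that for every $j$ and almost every $\xi$,*

$$\int q_j\parallel(\lambda r_j/4)\,db\ge\rho\min(1,Z_j).\tag{A.1}$$

*Then $\mathcal E_{P_q}\ge\rho\,\mathcal E_{P_G}$ for either switch. If, for each $j$, (A.1) fails only on a set of $\pi_j^0$-measure at most $\eta$, then $\mathcal E_{P_q}(h)\ge\rho\{\mathcal E_{P_G}(h)-\eta/2\}$ for all $h$ with values in $[0,1]$.*

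**Proof.** We have $\kappa_j\ge q_j\parallel r_j$ and $1/r_j+3/(\lambda r_j)\le4/(\lambda r_j)$. The inequality $au^2+cv^2\ge(a\parallel c)(u-v)^2$ therefore gives

$$\kappa_j(h-h_0)^2+\frac\lambda3r_j(h-\bar h)^2\ge\{q_j\parallel(\lambda r_j/4)\}(\bar h-h_0)^2.$$

Integrate this and add $(\lambda/3)W_j\ge\rho W_j$. By Eq. (4),

$$\mathcal E_{F_j}+\frac{2\lambda}3W_j\ge\rho\,\mathcal E_{G_j}.$$

An exceptional set lowers the right-hand side by at most $\rho\eta$, since $|\bar h-h_0|\le1$. Finally, (c1) gives

$$2\mathcal E_{P_q}\ge\frac13\mathcal E_K+\frac1p\sum_j\left(\mathcal E_{F_j}+\frac{2\lambda}3W_j\right).$$

Both claims follow, because $\rho\le1/3$. □

We will use the pointwise bound

$$q\parallel(\lambda r/4)\ge\frac\lambda5\min(q,r).\tag{A.2}$$

Comparisons with an additive remainder were studied by Andrieu, Lee, Power, and Wang (2022). We need a version for finite runs.

**Lemma A.2.** *Let $P$ and $P'$ be $\pi$-reversible, and suppose that $\mathcal E_{P'}(g)\le M\mathcal E_P(g)+\delta$ for all $g$ with values in $[0,1]$. Then for $h$ with values in $[0,1]$ and $T'\ge MT$,*

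$$\mathrm{MSE}_P(h,T')\le3\,\mathrm{MSE}_{P'}(h,T)+\tfrac32T\delta.$$

**Proof.** For $u\in[0,1)$, let $C_u$ be the $T\times T$ matrix $(u^{|i-i'|})$, and put $a=T(1-u)$. Summing a geometric series gives

$$T^{-2}\mathbf 1^\top C_u\mathbf 1\le\min(1,2/a)\le3/(1+a).$$

For $T\ge2$, we have $C_u^{-1}\mathbf 1=(1,1-u,\dots,1-u,1)^\top/(1+u)$. Thus $\mathbf 1^\top C_u^{-1}\mathbf 1\le1+a$, which is also true for $T=1$. The Cauchy–Schwarz inequality gives $T^{-2}\mathbf 1^\top C_u\mathbf 1\ge1/(1+a)$. Both bounds extend to $u=1$.

The spectrum of $(I+P)/2$ lies in $[0,1]$. The spectral theorem therefore yields

$$U_P(h,T)\le\mathrm{MSE}_P(h,T)\le3U_P(h,T),\tag{A.3}$$

where, with $\tilde h=h-\pi h$,

$$\begin{aligned}
U_P(h,T)&=\left\langle\tilde h,\{I+\tfrac T2(I-P)\}^{-1}\tilde h\right\rangle_\pi\\
&=\mathrm{Var}_\pi(h)-\min_g\left\{\|h-g\|^2+\tfrac T2\mathcal E_P(g)\right\}.
\end{aligned}\tag{A.4}$$

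The minimizer $g=\{I+\frac T2(I-P)\}^{-1}h$ is a convex combination of the functions $P^ih$, so it has values in $[0,1]$. Use the minimizer for $(P,T')$ as a test function for $(P',T)$. This gives $U_P(h,T')\le U_{P'}(h,T)+T\delta/2$, and (A.3) completes the proof. □

**Lemma A.3.** *Let $K=K_0$, and let $\Gamma$ be the minimum of $\mathcal E_F(g)/\mathrm{Var}_\pi(g)$ over nonconstant functions of $\gamma$. Then $\Gamma/12\le\mathrm{Gap}(P_q)\le\Gamma/2$.*

**Proof.** Functions of $\gamma$ give the upper bound. For general $h$, put $g=K_0h$. Then $\|h-g\|^2=\mathcal E_K(h)$ and

$$\mathcal E_F(g)\le2\mathcal E_F(h)+4\|h-g\|^2\le8\mathcal E_{P_q}(h).$$

Hence $\mathrm{Var}_\pi(h)=\mathrm{Var}_\pi(g)+\|h-g\|^2\le(8/\Gamma+2)\mathcal E_{P_q}(h)$. The claim follows since $\Gamma\le2$. □

## Appendix B. Proof of Theorem 1

We omit the index $j$ where possible.

(a) For any $q$ with mass $\alpha$ on the positive half-line,

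$$\int_0^\infty\min(q,r)\,db\le\min(\alpha,Z^+).$$

On this half-line, $q^\alpha\le r$ everywhere if $t_+\le t(\xi)$, and $q^\alpha\ge r$ everywhere otherwise. In both cases $q^\alpha$ attains equality. The negative half-line is treated in the same way, and a half-line of mass zero contributes zero to both sides.

(b) We have $\mathcal E_{K_0FK_0}(h)=\|h-K_0h\|^2+\mathcal E_F(K_0h)$. The function $g=K_0h$ depends only on $\gamma$, so Eq. (4) gives

$$\mathcal E_{F_j}(g)=\int R_j(q_j|\xi)\{g(1,\gamma_{-j})-g(0,\gamma_{-j})\}^2\,\pi_j^0(d\xi).$$

Now apply (a), and Eq. (3) with $\rho=1$.

(c) By (a), $R(q^{1/2}|\xi)=\min(\frac12,Z^+)+\min(\frac12,Z^-)\ge\min(\frac12,Z)$. By (A.2), Lemma A.1 applies with $\rho=\lambda/10$.

(d) If $x_j$ is orthogonal to the other columns, then $t(\xi)$ is constant. Thus $q^*=r/Z$, which attains the upper bound $\min(1,Z)$.

Otherwise $t(\xi)$ is a nonconstant affine function of $\theta_{-j}$. Since the slabs are positive, its law under $\pi_j^0$ charges every open interval. By Eq. (2), $q^*/\varphi$ is proportional to the Laplace transform of this law. The transform is finite almost everywhere, hence everywhere by convexity, and its logarithm is strictly convex. Therefore $q^*\ne q^\alpha$ on the positive half-line, where $\alpha=\int_0^\infty q^*\in(0,1)$.

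Both densities have mass $\alpha$ there. It follows that

$$\int_0^\infty\min(q^*,\varphi e^{tb})\,db<\min\left(\alpha,\int_0^\infty\varphi e^{tb}\,db\right)$$

at $t=t_+$. Both sides are continuous in $t$, so the inequality holds on an open interval. The inequality in (a) is then strict on a set of positive $\pi_j^0$-measure. □

## Appendix C. Proof of Theorem 2

Fix $j$ and $\theta=(0,\xi)\in\Omega$, and put $\psi=-\log r$. Since $|\varsigma''|\le1/10$ and $|x_{ij}|\le1$,

$$|v\psi''(b)-1|\le\frac{nv}{10}\{\Delta(\theta)+|b|\}\le\frac2{(\zeta+4)^2}\quad\text{for }|b|\le(\zeta+4)\sqrt v.$$

Measure $b$ in units of $\sqrt v$, transforming $q$ and $r$ as densities. Put $B=\zeta+4$, $t=-\psi'(0)$ and $\varphi(b)=r(0)e^{-b^2/2}$. Then $q(b)=\varphi(b)e^{\zeta|b|}$ by Eq. (8). Taylor's formula gives

$$e^{-1}\varphi(b)e^{tb}\le r(b)\le e\,\varphi(b)e^{tb}\quad\text{for }|b|\le B.$$

If $t\ge\zeta$, then $r\ge q/e$ on $[0,B]$. Since $\zeta\ge0$,

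$$\int_0^\infty\min(q,r)\,db\ge\frac1{2e}\left(1-\frac{\Phi(-4)}{\Phi(\zeta)}\right)\ge\frac16.$$

If $t<\zeta$, then $q\ge r/e$ on $[0,B]$. Moreover,

$$\frac{r(B)}{r(B-1)}\le e^{2+t-B+1/2}\le e^{-1}.$$

Log-concavity gives $\int_B^\infty r\le r(B)\le\int_{B-1}^Br$. Hence $\int_0^Br\ge Z^+/2$, and

$$\int_0^\infty\min(q,r)\,db\ge\frac{Z^+}{2e}\ge\frac{Z^+}6.$$

In both cases the positive half-line contributes at least $\min(1,Z^+)/6$. By reflection, the negative half-line contributes at least $\min(1,Z^-)/6$. This proves the first claim.

By (A.2), Lemma A.1 applies with $\rho=\lambda/30$ and $\eta=\pi(\Omega^c)$. Lemma A.2 with $M=30/\lambda$ and $\delta=\eta/2$ gives the second claim. □

## Appendix D. Proof of Theorem 3

### D.1. Upper bound

Rescale so that $d_j=1$. Put $q=q_j^\circ$, $\varepsilon=\lambda/4$ and $f=r/\min(1,Z)$. Then $f$ is log-concave, $f(0)\ge1$ and $\int f\ge1$. Also,

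$$q\parallel(\varepsilon r)\ge\min(1,Z)\,\{q\parallel(\varepsilon f)\}.$$

Since $\rho\le\chi/N\le\lambda/3$, Lemma A.1 reduces the claim to

$$J:=\int q\parallel(\varepsilon f)\,db\ge\rho.$$

We record two elementary bounds. Since $k\le\ell+3$, we have $\chi\le N\le(\ell+k+1)^2\le e^k$. Since $(\log\chi)^2\le\chi$, we have

$$(\log\chi)\parallel\chi\ge\log\chi-1\ge N\rho.\tag{D.1}$$

Let $H=\sup f\ge1$ and $\delta=H^{-1}\int f$. Then $\delta\ge2/\Lambda$ and $\delta H\ge1$. The length $w(u)$ of the interval $\{f\ge He^{-u}\}$ is concave in $u>0$. By Jensen's inequality,

$$\delta=\int_0^\infty w(u)e^{-u}\,du\le w(1).$$

Thus the interval $\mathcal I=\{f\ge H/e\}$ has length at least $\delta$. After a reflection, we may assume that its endpoint of largest modulus is $m>0$. Then $m\ge\delta/2\ge1/\Lambda$. Log-concavity and $f(0)\ge1$ give

$$f(um)\ge(H/e)^u\quad\text{for }0\le u<1.\tag{D.2}$$

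Put $S=\chi/\log\chi$. We distinguish three cases.

*Case 1: $m>1$.* On $[0,1]$ we have $q\ge k/N$, and $f\ge1/e$ by (D.2). Since $\varepsilon/e=\chi/N$ and $k\ge\log\chi$, Eq. (D.1) gives

$$J\ge\frac{k\parallel\chi}N\ge\rho.$$

In the other two cases $m\le1$. Then $q\ge q(m)=B/(Nm)$ on $[-m,m]$, where $B=k+\log(1/m)$.

*Case 2: $m\le1$ and $\varepsilon H/e\le Sq(m)$.* On $\mathcal I$ we have $\varepsilon f\ge\varepsilon H/e$ and $q\ge\varepsilon H/(eS)$. Therefore

$$J\ge\frac{\delta\varepsilon H}{e(1+S)}\ge\frac\chi{N(1+S)}=\frac{(\log\chi)\parallel\chi}N\ge\rho.$$

*Case 3: $m\le1$ and $\varepsilon H/e>Sq(m)$.* Put $D=Sq(m)/\varepsilon<H/e$. Since $B\le k+\ell\le e^k$,

$$D=\frac B{em\log\chi}\le\frac{e^k}m=e^B.$$

By (D.2), for $0<u\le1$,

$$\varepsilon f((1-u)m)\ge\varepsilon D^{1-u}\ge Sq(m)e^{-Bu}.$$

It follows that

$$J\ge mq(m)\int_0^1\frac{Se^{-Bu}}{1+Se^{-Bu}}\,du=\frac1N\log\frac{1+S}{1+Se^{-B}}.$$

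Since $S\le\chi\le e^B$, this is at least $N^{-1}\log(S/2)\ge\rho$.

For fixed $\lambda$, we have $N\sim\ell^2$ and $\log\chi\sim2\log\ell$. This proves (a).

### D.2. Lower bound

Take $p=1$, $\tau_1=1/2$, the uniform slab on $[-1/2,1/2]$ and $d_1=1$. Put $Z=\log\ell$. For $u\in[\sqrt\ell,\ell]$, define

$$s(u)=\frac{e^u-1}Z,\qquad r_u(b)=e^{s(u)b}\,\mathbf 1\{0\le b\le u/s(u)\}.$$

The function $r_u$ is log-concave, with $r_u(0)=1$, $\int r_u=Z$ and $Z/\sup r_u=Ze^{-u}$. For large $\ell$, its support lies in $[0,1/2]$ and it satisfies the inequalities in (c3).

Put $V=\log(Z\ell^2)$ and define the window

$$\mathcal W_u=\left(\frac{u-V}{s(u)},\frac u{s(u)}\right].$$

The integral of $r_u$ outside $\mathcal W_u$ is $(e^{u-V}-1)/s(u)\le Ze^{-V}=\ell^{-2}$. Hence every pseudo-prior satisfies

$$\int\min(q,r_u)\,db\le\int_{\mathcal W_u}q\,db+\ell^{-2}.\tag{D.3}$$

We next choose many disjoint windows. Let $V'=V(1+1/\log\ell)$, and take all $u=\sqrt{2V'i}$ in $[\sqrt\ell,\ell]$ with $i$ an integer. For consecutive values $u<u'$, the difference $a=u'-u$ satisfies $V'/u'\le a\le1$ when $\ell$ is large. Then

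$$a(u-V-1)\ge V'\left(1-\frac{V+2}{\sqrt\ell}\right)\ge V,$$

which is equivalent to $u'\le(1+a)(u-V)$. Since $s(u')/s(u)\ge e^a\ge1+a$, we obtain $u'/s(u')\le(u-V)/s(u)$. Thus the windows are disjoint.

Together with the reflected functions, this gives

$$M=(1+o(1))\frac{\ell^2}{V'}=(1+o(1))\frac{\ell^2}{2\log\ell}$$

functions with disjoint windows. Let $z$ index them, with a uniform prior, and set $L(\theta,z)=r_z(\theta)$.

All these functions have integral $Z$. Under the posterior, $z$ is therefore uniform and independent of $\gamma_1$, and $\pi(\gamma_1=0)=1/(1+Z)$. By (D.3), the switching rate averaged over $z$ is at most $M^{-1}+\ell^{-2}$. The test function $\gamma_1$ gives

$$\mathrm{Gap}(P_q)\le\tfrac12(1+Z^{-1})(M^{-1}+\ell^{-2})\quad\text{for all }q.$$

On centered functions, $K_0$ and $G_1$ are the orthogonal projections onto the functions of $\gamma_1$ and of $z$, respectively. Their ranges are orthogonal by independence. Hence $\mathrm{Gap}(P_G)=1/2$, which proves (b).

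### D.3. The Metropolis step

We use two known results.

- For a density $e^{-\psi}$ on $\mathbb R$ with $\psi$ continuously differentiable and strictly convex, the Gaussian random-walk Metropolis kernel whose increment variance equals the target variance has a spectral gap of at least a universal $c_0>0$ (Secchi & Zanella, 2025, Theorem 1(b) with Cheeger's inequality).
- A log-concave density $g$ on $\mathbb R$ with standard deviation $s$ satisfies $1/\sqrt{12}\le s\sup g\le1$ (Bobkov & Ledoux, 2019, Appendix B).

By (c3), the standard deviation $s$ of $r_j/Z_j$ lies in $[d_j/(\sqrt3\Lambda),d_j]$. Hence some $i\in\{0,\dots,\lceil\ell\rceil\}$ satisfies $s\le d_je^{-i}\le es$. The increment density of $M_j$ is thus at least $1/\{e(\ell+2)\}$ times the $N(0,s^2)$ density.

The Metropolis Dirichlet form is linear in a symmetric proposal density. It follows that $\mathcal E_{M_j}\ge c_0W_j/\{e(\ell+2)\}$, which gives (c1) with $\lambda=c_0/\{2e(\ell+2)\}$. Now $\log\chi\sim\log\ell$, and (c) follows from (a). □

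## Appendix E. Proof of Theorem 4

(a) Let $M\ge1$ and $\mathcal B_j=\{b:q_j(b)>Mq_j^*(b)\}$. Outside $\mathcal B_j$, the flux for $q_j$ is at most $M$ times the flux for $q_j^*$. On $\mathcal B_j$, it is at most $r_j$, and Eq. (2) gives

$$\int\!\!\int_{\mathcal B_j}r_j\,db\,d\pi_j^0=\pi(\gamma_j=1)\int_{\mathcal B_j}q_j^*\,db\le\frac{\pi(\gamma_j=1)}M.$$

By Eq. (4), every $g$ with values in $[0,1]$ satisfies

$$\mathcal E_{P_q}(g)\le M\mathcal E_{P_{q^*}}(g)+\frac{\bar p}{2pM}.$$

Apply Lemma A.2 with $M=T'/T$.

(b) Let $z$ have the uniform prior on $[0,1]$, let the slab be uniform on $[0,2]$, and put

$$L(\theta,z)=e^{n(2\theta-z)}\,\mathbf 1\{\theta\le1+z\}.$$

Choose $\tau_1$ so that $\pi(\gamma_1=1)=1/2$. We write $\asymp$ for equality up to factors bounded above and below independently of $n$.

On $\{\gamma_1=0\}$, the posterior density is $w_0(z)\asymp ne^{-nz}$. On $\{\gamma_1=1\}$, with $u=\theta-1$, it is

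$$w_1(u,z)\asymp n^2e^{n(2u-z-1)},\qquad-1\le u\le z.$$

Let $q$ be uniform on $u\in[1/2-1/n,1/2]$. For these $u$ and for $z\in[1/2,1/2+1/n]$, both $w_0q$ and $w_1$ are of order $n^2e^{-n/2}$. This rectangle has area $n^{-2}$, so $\mathcal E_F(\gamma_1)\ge ce^{-n/2}$. Lemma A.3 gives the first bound.

For the marginal posterior,

$$\int_0^{1+z}q^*\,d\theta\le Cn^2\int_{-\infty}^z\int_u^\infty e^{n(2u-z'-1)}\,dz'\,du=Ce^{n(z-1)}.$$

A proposal above $1+z$ is always rejected. Therefore

$$\mathcal E_F(\gamma_1)\le C\int_0^1ne^{-nz}e^{n(z-1)}\,dz=Cne^{-n}.$$

This gives the bound on $\mathrm{Gap}(P_{q^*})$. The bound on the mean squared error follows from (A.3) and (A.4) with $g=h=\gamma_1$. □

## Appendix F. Proof of Theorem 5

Put $a=1+n^{-2}$ and $w=\sqrt{2\pi}\,n$. The posterior is proportional to

$$\exp\left\{-\frac n2(\theta_1+\theta_2-1)^2-\frac a2(\theta_1^2+\theta_2^2)\right\}\prod_{j=1}^2\{d\theta_j+w\,\delta_0(d\theta_j)\}.$$

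The unnormalized mass of the model $00$ is $w^2e^{-n/2}$. Gaussian integration gives equal masses of order $n^{1/2}$ for the models $10$ and $01$, and a mass of order $n^{-1/2}$ for $11$. Thus

$$\pi(10)=\pi(01)\to\tfrac12,\qquad\pi(11)\asymp n^{-1},\qquad\pi(00)\le Ce^{-cn}.$$

In the model $10$, $\theta_1\sim N(n/(n+a),1/(n+a))$. In the model $11$, both coefficients have bounded second moments, and

$$\theta_1+\theta_2\sim N\left(\frac n{n+a/2},\frac1{n+a/2}\right).$$

It follows that $E[(\theta_j-1)^2\mid\gamma_j=1]\le C/n$. Hence $q_j^{\mathrm m}$ has mean $1+O(n^{-1/2})$ and variance $O(1/n)$. It gives mass at most $Ce^{-cn}$ to $(-\infty,1/2]$.

Consider a switch from $(\theta_1,0)$ to $(\theta_1,b)$. At least one of $b\le1/2$, $\theta_1\le3/4$ and $\theta_1+b\ge5/4$ must hold. Bound $\kappa_2$ by $q_2^{\mathrm m}$ in the first two cases and by $r_2$ in the third. The stationary flow from $10$ to $11$ is then at most

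$$\int_{-\infty}^{1/2}q_2^{\mathrm m}\,db+\pi(\gamma=10,\ \theta_1\le\tfrac34)+\pi(\gamma=11,\ \theta_1+\theta_2\ge\tfrac54)\le Ce^{-cn}.$$

The flow from $10$ to $00$ is at most $\pi(00)$. Since $K$ preserves $\gamma$, the test function $\mathbf 1\{\gamma=10\}$ gives $\mathrm{Gap}(P_{q^{\mathrm m}})\le Ce^{-cn}$.

For the KM method, $q_j\ge c/n$ on $[-1,1]$, and $r_j/q_j$ is the likelihood ratio. This ratio is at least $e^{-5/2}$ when $|\theta_1-1|\le n^{-1/2}$ and $|b|\le n^{-1/2}$. The first of these events has probability bounded below in the model $10$. Hence the flow between $10$ and $11$ is at least $cn^{-3/2}$. By symmetry, so is the flow between $01$ and $11$.

From the model $00$, the likelihood ratio is at least $e^{-1/2}$ for $b\in[0,1]$. The flow between $00$ and $10$ is thus at least $c\,\pi(00)/n$. For every function $g$ of $\gamma$, these three bounds give

$$\mathrm{Var}_\pi(g)\le\sum_\gamma\pi(\gamma)\{g(\gamma)-g(10)\}^2\le Cn^{3/2}\mathcal E_F(g),$$

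where the term for $01$ is bounded along the path through $11$. Lemma A.3 proves the claim for the KM method. Eq. (5) then gives $\mathrm{Gap}(P_G)\ge cn^{-3/2}$, and Theorem 1(c) gives the claim for the threshold pseudo-priors. □
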